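# The price of a fixed discrete plan in hierarchical control synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In top-down control synthesis, a sequence of neighboring cells is chosen first, and a controller is then designed to follow this plan under all disturbances. This paper asks how long the shortest followable plan can be. On a fixed grid in dimension $n$, if some plan can be followed with margin $\varepsilon$, then a plan of length $2^{O(\varepsilon^{-n})}$ can be followed with margin $\varepsilon/2$. We show that this order is attained for every $n\ge2$ by a single integrator with finitely many control values, on four cells without obstacles, even if the controller may wait in each cell. On the same instances, a controller that is not bound to a plan needs only $O(\varepsilon^{-n})$ steps. For integrators with interval disturbances and $m$ control values, the worst-case exponent is $n-\Theta(1/m)$ as $m$ grows. Finally, the existence of a followable plan is EXPSPACE-complete for planar integrators with binary data and a bounded number of control values, whereas plain reachability is in EXPTIME.

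## I. Introduction

Temporal logic control problems are often split into discrete planning on a partition of the workspace and continuous control along the resulting plan [4], [5]. In the hierarchy of Meyer and Dimarogonas [1], the first layer selects a sequence of regions of interest. The second connects consecutive regions by a sequence of neighboring cells, ignoring the dynamics. The third looks for a controller that forces the disturbed system through these cells, by computing *valid sets* backwards along the plan.

When the third layer fails, the suggested remedy is to try another plan [1], [2]. This raises the question of how far the search may have to go. A useful plan can revisit a cell, since two visits may have different valid sets. The number of cells therefore gives no obvious stopping rule.

We answer this question in terms of the robustness margin $\varepsilon$, measured in cell widths. The following results hold in each fixed dimension $n\ge2$, for controllers that know their position in the plan.

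1. On a workspace of four cells, the shortest followable plan has worst-case length $2^{\Theta(\varepsilon^{-n})}$ among instances that have a plan with margin $\varepsilon$. The upper bound holds for all sampled systems. The lower bound holds for $\dot z=u+d$ with a finite control set and a cubic disturbance set.
2. For integrators with interval disturbances and at most $m$ control values, the exponent $n$ drops to a value between $n(1-C_n/m)$ and $n(1-1/(m+1))$.
3. For such integrators, deciding whether a followable plan exists is PSPACE-complete with unary precision and EXPSPACE-complete with binary precision. Without the commitment to a plan, the corresponding problems are in P and EXPTIME.

The decomposition can thus be exponentially costly for dynamics that are linear, monotone and fully actuated.

Section II compares these results with earlier work. Section III states the problem and proves the upper bounds. Section IV shows that the valid sets of an integrator can carry out computations, and Section V derives the lower bounds.

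## II. Related work

Backward computation of valid sets along a plan is used in [1], [3], and is combined with plan revision in [2]. Liu [6] proves that finite abstractions are complete up to a robustness margin when the controller is not bound to a plan. Our general upper bound combines this kind of rounding with a standard loop-removal argument. In propositional planning, abstraction hierarchies are known to produce exponentially long plans on some instances that have short ones [7]. We know of no earlier sharp bound on the length of followable plans in terms of the margin.

The closest results concern games on automata. Reaching a target after a number of steps fixed in advance is PSPACE-complete on finite graphs [8], because it amounts to nonemptiness of one-letter alternating automata (a theorem of Holzer; see [9]). Jančar, Osička and Sawa [10] prove EXPSPACE-completeness and doubly exponential periods for countdown games with a freely chosen initial counter. We use the same AND–OR description of a computation table, which goes back to [11]. Storing finite control in the digits of a number is also an existing idea, used for robot games [12] and for equations over sets of integers [13].

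These constructions rely on a freely designed transition graph or on exact integer arithmetic. Here there is no discrete state, the disturbance ranges over a cube, and every control value is available everywhere. Moreover, a plan must exist with margin $\varepsilon$ while no short plan exists even with margin zero. This is the main difficulty. For an integrator, unused margin accumulates, and it tends to erase any pattern in the valid sets within about $1/\varepsilon$ steps. Our construction prevents this by using the corners of the workspace. Conversely, Theorem 4 shows that the effect cannot be fully prevented with a bounded number of control values.

## III. Followable plans

For vectors, $|\cdot|$ is the maximum norm. We write $\mathbb B=[-1,1]^n$, $e_i$ for the unit vectors, and $\mathbf 1=\sum_i e_i$. Sums and differences of sets are elementwise. Subscripts on the positive constants $c,C$ indicate what they depend on.

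### A. System description

A sampled system has a control set $\mathcal U$ and nonempty successor sets $\delta(z,u)\subseteq\mathbb R^n$. An *integrator* is the system $\dot z=u+d$, sampled with period one, where $\mathcal U\subset\mathbb R^n$ is finite and $d$ ranges over a compact interval (box) $\mathcal D$. For an integrator,
$$\delta(z,u)=z+u+\mathcal D .$$

The workspace is a finite set $\mathcal P$ of cells $k+[0,1)^n$ with $k\in\mathbb Z^n$. Obstacles are left out of $\mathcal P$. Two cells are *neighbors* if they are equal or share a facet. For $\varepsilon\ge0$, let
$$\operatorname{Pre}_\varepsilon(V)=\{z\mid \exists u\in\mathcal U,\ \delta(z,u)+\varepsilon\mathbb B\subseteq V\}.$$

### B. Problem formulation

The hierarchy treats each pair of regions separately, so we fix a start cell $\pi_0$ and a goal cell $\pi_1$. A *plan* of length $r$ is a sequence $\sigma_0\dots\sigma_r$ of cells from $\pi_0$ to $\pi_1$ in which consecutive cells are neighbors.

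**Definition 1.** The *valid sets* of a plan with margin $\varepsilon$ are
$$V_r=\sigma_r,\qquad V_k=\sigma_k\cap\operatorname{Pre}_\varepsilon(V_{k+1}).$$
The plan is *$\varepsilon$-followable* if $V_0=\sigma_0$. It is *followable with waiting* if $V_0=\sigma_0$ holds when $V_k$, for $k<r$, is instead the least set $X\subseteq\sigma_k$ such that
$$\sigma_k\cap\operatorname{Pre}_0(X\cup V_{k+1})\subseteq X. \tag{1}$$
The minimal lengths of such plans are $L_\varepsilon$ and $L_{\rm wait}$, with value $\infty$ if there is none.

By dynamic programming, $V_k$ is the set of states from which some causal controller enforces the rest of the plan. The controller may depend on $k$. For plans without repeated cells, $0$-followability is exactly the requirement of the third layer in [1]. Waiting allows the state to spend any finite, disturbance-dependent time in each cell. Hence
$$L_{\rm wait}\le L_0\le L_{\varepsilon/2}\le L_\varepsilon .$$
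In both senses, every prefix of a followable plan is followable.

**Problem 2.** Given that $L_\varepsilon<\infty$, how large can $L_0$ be? How hard is it to decide whether $L_0<\infty$?

### C. Upper bounds

The first bound needs no assumption on the dynamics.

**Theorem 3.** *Let $\varepsilon>0$, $L_\varepsilon<\infty$ and $M=\lceil2/\varepsilon\rceil^n$. Then $L_{\varepsilon/2}\le|\mathcal P|\,2^M$. Moreover, a static controller drives $\pi_0$ to $\pi_1$ with margin $\varepsilon/2$, through neighboring cells, in at most $|\mathcal P|M$ steps.*

*Proof.* Divide each cell into $M$ equal subcubes. Take an $\varepsilon$-followable plan, and let $\hat V_k$ be the union of the subcubes contained in $V_k$. If $z'+\frac\varepsilon2\mathbb B\subseteq V_{k+1}$, then $z'\in\hat V_{k+1}$. Therefore
$$\hat V_0=\pi_0,\qquad \hat V_r=\pi_1,\qquad \hat V_k\subseteq\operatorname{Pre}_{\varepsilon/2}(\hat V_{k+1}).$$
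In particular, all these sets are nonempty. If two of them coincide, so do their cells, and the part of the plan between them can be removed. There are at most $|\mathcal P|2^M$ possible sets, which proves the first claim.

For the second, let $A_0=\pi_1$. Obtain $A_{j+1}$ by adding to $A_j$ every subcube contained in $\sigma\cap\operatorname{Pre}_{\varepsilon/2}(A_j\cap\sigma')$ for some neighbors $\sigma,\sigma'$. By induction, $\hat V_{r-j}\subseteq A_j$. The sequence is constant after $|\mathcal P|M$ steps, so $\pi_0\subseteq A_{|\mathcal P|M}$. The controller steers $A_{j+1}\setminus A_j$ into $A_j$. ∎

For integrators, part of the margin can be spent on moving gradually from one trajectory to another.

**Theorem 4.** *For an integrator with at most $m$ control values, $0<\varepsilon\le1$ and $L_\varepsilon<\infty$,*
$$L_{\varepsilon/2}\le|\mathcal P|\,2^{\,C_{n,m}\,\varepsilon^{-nm/(m+1)}} .$$

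*Proof.* Let $h=\lceil\varepsilon^{-1/(m+1)}\rceil$ and $\mathcal D+\frac\varepsilon2\mathbb B=[\underline d,\overline d]$. In coordinate $i$, cut $[0,1)$ at the multiples of $h\varepsilon/2$. Cut it also at the fractional parts of $-(s_i+k\underline d_i)$ and $-(s_i+k\overline d_i)$, for every sum $s$ of $k\le h$ control values. This gives at most
$$2(h+1)^m+\frac{2}{h\varepsilon}+1\le C_m\varepsilon^{-m/(m+1)}$$
intervals, closed on the left. Their products divide each cell into *atoms*. Fix an $\varepsilon$-followable plan, and let $\tilde V_j$ be the union of the atoms that meet $V_j$.

We claim that from $\tilde V_j$ the next $\min(h,r-j)$ steps of the plan can be followed with margin $\varepsilon/2$, ending in the corresponding valid set. Given $z_0\in\tilde V_j$, choose a virtual state $z'_0\in V_j$ in the same atom. At each step, apply to both states a control that keeps the virtual one in the valid sets. When the real disturbance is $d_k\in[\underline d,\overline d]$, take as virtual disturbance the coordinatewise projection of $d_k-(z'_k-z_k)$ onto $\mathcal D+\varepsilon\mathbb B$. Each coordinate of $z'_k-z_k$ then keeps its sign and shrinks by at least $\varepsilon/2$ per step until it vanishes. It remains zero afterwards, so the two states agree after $h$ steps.

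They also share a cell in the meantime. Suppose that $z'_{k,i}>z_{k,i}$. Then all earlier virtual disturbances had $i$th coordinate $\underline d_i-\varepsilon/2$. Writing $s$ for the sum of the controls used and $\theta=s_i+k\underline d_i$, we get
$$z_{0,i}+\theta\le z_{k,i}<z'_{k,i}\le z'_{0,i}+\theta .$$
An integer in $(z_{k,i},z'_{k,i}]$ would give a cut in $(z_{0,i},z'_{0,i}]$, which is impossible. The opposite sign is handled with $\overline d_i$. This proves the claim.

Now start at $j=0$. Replace $j$ by the largest index with the same set $\tilde V_j$, follow $\min(h,r-j)$ steps, and repeat until $j=r$. No value of $\tilde V_j$ is used twice. The resulting plan is $\varepsilon/2$-followable and has length at most $h|\mathcal P|2^{M'}$, where $M'$ is the number of atoms per cell. ∎

## IV. Computing with valid sets

From now on $n\ge2$. A bit will be stored as the presence of a small cube in the valid set. Each cube is assembled from translates of earlier ones, and it is useful only if it can contain a translate of $\mathcal D$. This gives AND gates, while the choice of control gives OR gates. The logical inputs fill only the interior of a cube. Its outer shell, which determines its size, comes from two reference cubes that are clipped by corners of the workspace.

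### A. Networks

**Definition 5.** A *network* has finitely many *types*, each either *left* or *right*. The left type $\mathsf A$ and the right types $\mathsf B,\mathsf Z$ are *special*. The others are *ordinary*, and they include a right type $\mathsf F$.

An ordinary type $q$ has four finite sets of *rules* $\mathcal R_0(q),\dots,\mathcal R_3(q)$. A rule is a pair $(q',s)$ of a *source* type on the opposite side and a *shift* $s\in\mathbb Z^n$. The sources $\mathsf A,\mathsf B$ occur only at index $0$, and $\mathsf Z$ only at positive indices.

The network defines sets $W_q(t)\subseteq\mathbb Z^n$, at even times $t\ge0$ for right types and at odd times for left types. The sets $W_{\mathsf A},W_{\mathsf B}$ always equal $\{0\}$. The set $W_{\mathsf Z}$ equals $\{0\}$ at time $0$ and is empty later. Ordinary right types are empty at time $0$, and for ordinary $q$,
$$W_q(t+1)=\bigcap_{j=0}^3\ \bigcup_{(q',s)\in\mathcal R_j(q)}\big(W_{q'}(t)+s\big), \tag{2}$$
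where points with a negative coordinate are discarded if $q$ is left.

The *firing time* $t^*\le\infty$ is the first time at which $W_{\mathsf F}$ is nonempty. Points of special types have *age* $0$. For ordinary $q$, the age of $v\in W_q(t+1)$ is one plus the largest age of a point $v-s\in W_{q'}(t)$ with $(q',s)\in\mathcal R_0(q)$. For positive integers $H$ and $w$, the network has *depth* $H$ if all ages are at most $H$. It has *width* $w$ if all points and shifts have norm at most $w$.

### B. Construction of the integrator

Given a network of depth $H$ and width $w$, we first modify it in three ways.

- Add ordinary types $\mathsf E^L$ (left) and $\mathsf E^R$ (right). At all four indices, $\mathsf E^L$ has the rules $(\mathsf F,0)$ and $(\mathsf E^R,0)$, and $\mathsf E^R$ has the rule $(\mathsf E^L,0)$. Their sets are empty up to time $t^*$ and equal $\{0\}$ afterwards. Ages are thus still at most $H$ up to time $t^*$.
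- Give each ordinary type a twin with the same rules. Then replace every ordinary source at a positive index by its twin. Sets and ages are unchanged, and no ordinary type now has the same source at indices $0$ and $1$.
- Give $\mathsf A$ the rule $(\mathsf B,0)$ and $\mathsf B$ the rule $(\mathsf A,0)$, at all four indices.

Number the ordinary types $q=1,\dots,\nu'$, and set
$$m_0=8^n+2,\qquad \rho=100m_0,\qquad a=\rho+2,\qquad \mu=\frac1{2H},$$
$$\lambda=100\rho,\qquad \omega=100^{\nu'+1}\lambda,\qquad \ell=200w\omega+\lambda .$$
We work with cells of side $\ell$ and rescale at the end. The disturbance set is $\mathcal D=\rho\mathbb B$. The *four-cell workspace* consists of the lower and upper rows
$$\sigma_L=[0,\ell)^n,\quad \sigma_R=\sigma_L+\ell e_1,\qquad \pi_0=\sigma_L+\ell e_2,\quad \pi_1=\sigma_R+\ell e_2 .$$

*1) Sites.* The special types receive offsets near corners of the lower row:
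$$o_{\mathsf A}=a\mathbf 1,\qquad o_{\mathsf B}=\ell e_1+(\ell-a)\mathbf 1,\qquad o_{\mathsf Z}=o_{\mathsf B}-(\ell-2a)e_2 .$$
An ordinary type has offset $o_q=100^q\lambda\mathbf 1$ if it is left, and $o_q=100^q\lambda\mathbf 1+100w\omega(\mathbf 1+2e_1)$ if it is right.

The *sites active at time $t$* are the points $o_q+\omega v$ with $v\in W_q(t)$. They inherit the age of $v$. Ordinary left sites lie in $[100\lambda,\ell/100]^n$. Ordinary right sites lie within $\ell/100$ of the center of $\sigma_R$.

**Lemma 6.** *Let $k_q$ be integers with $\sum k_q=0$ and $\sum|k_q|\le6$. If $\sum k_qo_q$ is at distance less than $5\rho$ from $\omega\mathbb Z^n$, then all $k_q$ vanish.*

*Proof.* Let $\theta=\sum k_q100^q$, summed over ordinary types. Modulo $\omega$, and up to an error of at most $6a$, the first two coordinates of $\sum k_qo_q$ are $\lambda(\theta+2k_{\mathsf B}+2k_{\mathsf Z})$ and $\lambda(\theta+k_{\mathsf B})$. Since $6a+5\rho<\lambda$, both integers in parentheses are multiples of $100^{\nu'+1}$. They are smaller than this in absolute value, so both are zero. Reading the second in base $100$ gives $k_{\mathsf B}=0$ and $k_q=0$ for ordinary $q$. Then $k_{\mathsf Z}=0$, and finally $k_{\mathsf A}=0$. ∎

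In particular, distinct sites are at least $5\rho$ apart.

*2) Rule controls.* Split the grid $G=(1+2\mu/\rho)\{-\rho,\dots,\rho\}^n$ into the shells
$$G_0=\{g\in G: |g|\ge\tfrac{3\rho}4\},\qquad G_j=\{g\in G:\tfrac{(j-1)\rho}4\le|g|<\tfrac{j\rho}4\}\quad(j=1,2,3).$$
For every rule $(q',s)\in\mathcal R_j(q)$ and every $g\in G_j$, the set $\mathcal U$ contains
$$u=o_{q'}-o_q-\omega s-g. \tag{3}$$
These controls satisfy $u_1\ge1.4\ell$ if $q$ is left, and $u_1\le-1.4\ell$ if $q$ is right.

*3) Auxiliary controls.* Divide $\pi_0$ into $8^n$ equal cubes. The *entry controls* translate these cubes onto $o_{\mathsf E^L}+[0,\ell/8)^n$, so they satisfy $u_2\le-0.99\ell$. The two *exit controls* are
$$u_{\mathsf B}=(3a-\ell)\mathbf 1+\ell e_2,\qquad u_{\mathsf Z}=u_{\mathsf B}+(2\ell-6a)e_2 .$$
They satisfy $u_1\le-0.99\ell$. For $q\in\{\mathsf B,\mathsf Z\}$, the point $o_q$ is at distance $a$ from the facets at one corner of $\sigma_R$. The point $o_q+u_q$ is at distance $2a$ from the facets at the opposite corner of $\pi_1$. The $m_0$ entry and exit controls form the set $\mathcal U_{\rm aux}$ and complete $\mathcal U$.

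### C. Correctness

**Theorem 7.** *Let $n\ge2$, and consider a network with $\nu$ types, $\kappa$ rules, depth $H$ and width $w$. There are an integrator on the four-cell workspace, with cubic $\mathcal D$ and at most $C_n(\kappa+1)$ control values, and a margin $\varepsilon\ge1/(C_{n,\nu}Hw)$ such that:*

1. *$L_\varepsilon<\infty$ if $t^*<\infty$;*
2. *$L_{\rm wait}\ge t^*$.*

*The data and $\varepsilon$ have a common denominator of at most $C_{n,\nu}Hw$. For fixed $n$ and $\nu$, they are computable in polynomial time.*

*Proof.* Take the integrator above. After division by $\ell$, we use $\varepsilon=\mu/\ell$, and $2\rho H\ell$ is a common denominator. The size bounds follow from the construction. We prove the two numbered claims before rescaling.

**Claim 1.** Consider plans that end with $\dots\sigma_L\sigma_R\sigma_L\sigma_R\pi_1$. Number the lower cells backwards from $t=0$. Let $V^t$ be their valid sets with margin $\mu$, and let $Y^t=\{y: y+(\rho+\mu)\mathbb B\subseteq V^t\}$. We show that $p+\mathbb B\subseteq Y^t$ for every site $p$ active at time $t$.

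The cube $p+(\rho+1+\mu)\mathbb B$ lies in the cell of $p$, because $\rho+1+\mu<a$. For $t=0$, an exit control makes this cube valid, because $2\rho+1+2\mu<2a$.

Now let $p$ be active at time $t+1$. By (2) and (3), for each $g\in G$ some control maps $p+g+\mathbb B$ onto $p'+\mathbb B$, with $p'$ active at time $t$. The induction step then follows from the case $\eta=1$ of the identity
$$G+[-1,\eta]^n=[-\rho-2\mu-1,\ \rho+2\mu+\eta]^n\qquad(\eta\ge1).$$

After time $t^*$, the types $\mathsf E^L,\mathsf E^R$ and their twins sustain each other. By the same identity, $Y^t$ contains cubes $p+[-1,\eta]^n$ at their sites, and $\eta$ grows by $\mu$ per step as long as $\eta\le\ell/4$. At some odd time, $Y^t$ therefore contains $o_{\mathsf E^L}+[0,\ell/8]^n$. Placing $\pi_0$ before this cell gives a plan in which the entry controls make all of $\pi_0$ valid.

**Claim 2.** Suppose that a plan of finite length at most $t^*$ is followable with waiting. Call a set $X$ *saturated* if it satisfies (1). A saturated set contains the corresponding valid set.

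*Step 1: the shape of the plan.* If $\sigma_k=\sigma_{k+1}$, then $V_k\subseteq V_{k+1}$. We may therefore assume that consecutive cells differ.

To keep the point $0.9\ell e_1+\ell e_2\in\pi_0$ in the upper row, a control must have $u_2>0$ and $-0.9\ell\le u_1\le1.1\ell$. There is no such control, so $\sigma_1=\sigma_L$.

Truncate the plan at its first return to the upper row. It now consists of $\pi_0$, alternating lower cells, and one upper cell. Number the lower cells backwards by $t=0,\dots,T$, and give $\pi_0$ the number $T+1$. Then $T\le t^*$. Let $V^t$ be the valid sets of the truncated plan, and let $Y^t=\{y: y+\mathcal D\subseteq V^t\}$.

*Step 2: auxiliary controls contribute little.* Call a set *sparse* if it is covered by cubes of radius $5$ whose centers are at least $5\rho$ apart. A *test segment* is an axis-parallel segment of length $\rho/4$. Call a set *thin* if it meets every test segment in total length at most $\rho/10$. If $Y$ is sparse, then $Y-\mathcal U_{\rm aux}$ is thin, since $10m_0=\rho/10$.

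We use two elementary facts. First, two thin sets cannot cover a test segment. As $n\ge2$, they cannot cover a facet of a translate of $\mathcal D$ either. Second, if a translate of $\mathcal D$ lies in the union of two neighboring cells and meets one of them, then it has a whole facet in that cell. These facts imply, for $t\le T$:

$(\ast)$ If $Y^t$ is sparse, then some rule control leads from cell $t+1$ into $Y^t$.

Otherwise, the part $X$ of $Y^t-\mathcal U$ in cell $t+1$ is thin. No translate of $\mathcal D$ inside $X\cup V^t$ meets $X$, so $X$ is saturated. Thus $V^{t+1}$ is thin, and all valid sets before it in the plan are empty. This contradicts $V^{T+1}=\pi_0$.

For an active site $p$, put $\eta(p)=4+2\mu\operatorname{age}(p)$. Let
$$\bar Y^t=\bigcup_{p\text{ active at time }t}\big(p+\eta(p)\mathbb B\big).$$
For $t\le T$ we have $\eta(p)\le5$, so $\bar Y^t$ is sparse. We will prove that $Y^t\subseteq\bar Y^t$ for all $t\le T$. No rule control leads from $\pi_0$ to $\sigma_L$, so the case $t=T$ contradicts $(\ast)$.

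*Step 3: the last move.* Suppose first that cell $0$ is $\sigma_R$. Only exit controls lead from $\sigma_R$ into $\pi_1$. Hence $\sigma_R\cap\operatorname{Pre}_0(\pi_1)$ is covered by the two cubes $o_{\mathsf B}+(\rho+4)\mathbb B$ and $o_{\mathsf Z}+(\rho+4)\mathbb B$. Let
$$X=\sigma_R\cap\big(\operatorname{Pre}_0(\pi_1)\cup(\bar Y^0-\mathcal U_{\rm aux})\big).$$

If $y+\mathcal D\subseteq X$, then each of its facets meets one of the two cubes, necessarily the same one. This gives $y\in\bar Y^0$. From $\sigma_R$, such a point can be reached only by auxiliary controls.

If $y+\mathcal D\subseteq X\cup\pi_1$ meets both cells, then its lower facet meets the cube at $o_{\mathsf B}$. So $|y-o_{\mathsf B}|\le2\rho+4$. A control from $\sigma_R$ to $y$ would have $|u_1|<\ell$ and $u_1,u_2\ge-4\rho$, and there is none.

Thus $X$ is saturated and $Y^0\subseteq\bar Y^0$.

If cell $0$ were $\sigma_L$, translation would give $Y^0\subseteq\bar Y^0-\ell e_1$. Points of this set have first coordinate within $a+4$ of $\ell$, so no rule control reaches them from the workspace. This is excluded by $(\ast)$. Hence cell $t$ is $\sigma_R$ for even $t\le T$ and $\sigma_L$ for odd $t\le T$.

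*Step 4: the induction.* Assume that $Y^t\subseteq\bar Y^t$ with $t<T$. Let $\sigma$ be cell $t+1$, and put
$$X=\sigma\cap\big((Y^t-\mathcal U)\cup(\bar Y^{t+1}-\mathcal U_{\rm aux})\big).$$
This is a union of two thin sets and of *pieces*
$$\sigma\cap\Big(\big(Y^t\cap(p+\eta(p)\mathbb B)\big)-u\Big)\ \subseteq\ c+g+\eta(p)\mathbb B .$$
Here $u$ is a rule control (3), $p$ is a site of some type $\bar q$ active at time $t$, and $c=p+o_q-o_{q'}+\omega s$ is the *base* of the piece. The *index* of the piece is that of its rule. In a nonempty piece, $q$ is on the side of $\sigma$, while $q'$ and $\bar q$ are on the other side.

Pieces are at least $0.4\ell$ away from the common facet of $\sigma_L$ and $\sigma_R$. By Step 2, no translate of $\mathcal D$ inside $X\cup V^t$ meets both cells. Also, only auxiliary controls can keep a state in its cell. It therefore suffices to prove
$$y+\mathcal D\subseteq X\ \Longrightarrow\ y\in\bar Y^{t+1}, \tag{4}$$
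since $X$ is then saturated and $Y^{t+1}\subseteq\bar Y^{t+1}$.

Fix such a $y$, and consider the pieces that meet $y+\mathcal D$. Their bases are within $2\rho+6$ of $y$, hence less than $5\rho$ apart. By Lemma 6, they share the base $c$ and the formal sum of types $\bar q+q-q'$. Separating left and right types shows that they share both $q$ and the formal difference $\bar q-q'$.

Every facet of $y+\mathcal D$ meets a piece. For the facet in direction $\pm e_i$, this gives
$$\pm(y_i-c_i)\le|g|+\eta(p)-\rho\le
\begin{cases}\eta(p)+2\mu&\text{for a piece of index }0,\\ 0&\text{otherwise.}\end{cases} \tag{5}$$
In particular, $|y-c|\le6$. For $j=1,\dots,4$, the test segment
$$y+\tfrac{(2j-1)\rho}{8}e_1+\big[-\tfrac\rho8,\tfrac\rho8\big]e_2$$
also meets a piece. For that piece, $|g|$ differs from $(2j-1)\rho/8$ by at most $11<\rho/8$. Hence all four indices occur. Since $\mathsf Z$ has no rules, three cases remain.

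- *$q$ is ordinary.* If $\bar q-q'\ne0$, all pieces have the same source $q'$, which the twins exclude. So $\bar q=q'$ in every piece, and $c=o_q+\omega v$ with $v$ in the right-hand side of (2). If $q$ is left and $v_i<0$, then $c_i\le-0.99\omega$, which contradicts $|y-c|\le6$. Thus $c$ is active at time $t+1$. By (5) and the definition of age, $|y-c|\le\eta(c)$.
- *$q=\mathsf A$.* Then $c=p+o_{\mathsf A}-o_{\mathsf B}$. If $p\ne o_{\mathsf B}$, then $p_2\le0.51\ell$ and $c_2<-6$, which is impossible. So $c=o_{\mathsf A}$. The inclusion $y+\mathcal D\subseteq\sigma_L$ gives $y\ge o_{\mathsf A}-2\cdot\mathbf 1$ componentwise. Similarly, every point of $Y^t$ is at most $o_{\mathsf B}+2\cdot\mathbf 1$. The pieces meeting the facets in the directions $+e_i$ then give $y\le o_{\mathsf A}+(2+2\mu)\mathbf 1$. Thus $|y-o_{\mathsf A}|\le4$.
- *$q=\mathsf B$.* If $p\ne o_{\mathsf A}$, then $p_2\ge100\lambda$ and $c_2>\ell+6$, which is impossible. So $c=o_{\mathsf B}$, and the preceding argument with reversed inequalities gives $|y-o_{\mathsf B}|\le4$.

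This proves (4) and the theorem. ∎

## V. Application to plan length and complexity

### A. Simulation of a tape

Fix a finite alphabet with a blank $\sqcup$, and a local rule $\phi$ with $\phi(\sqcup,\sqcup,\sqcup)=\sqcup$. On a tape with positions $0,\dots,N-1$, the two ends stay blank and the other positions evolve by
$$x_i^{k+1}=\phi(x^k_{i-1},x^k_i,x^k_{i+1}).$$
Given a symbol $f\ne\sqcup$ and a position $i_*$, let $k^*\le\infty$ be the first step with $x^k_{i_*}=f$. A one-tape Turing machine fits this description when its state is stored with the scanned symbol. A head that moves onto an end position disappears.

**Lemma 8.** *Fix $n\ge2$ and $\phi$, and let $b\ge2$ and $K\ge1$ be integers. In each of the following cases there is a network with $t^*\ge k^*$, where $t^*$ is finite exactly when $k^*$ is.*

*(a) If $N=b^n$ and $x^0$ is arbitrary, it has $O(1)$ types, $O(N)$ rules, depth $1$ and width $b$.*

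*(b) If $N=b^{nK}$ and $x^0$ is blank except at position $1$, it has $O(K)$ types and rules, depth $O(Kb)$ and width $b^K$.*

*Proof.* Take $K=1$ in case (a). Enumerate $\Omega=\{0,\dots,b^K-1\}^n$ as $v^0,\dots,v^{N-1}$, by giving $v$ the position $N-1-\sum_i v_ib^{K(i-1)}$. The set $\Delta$ of differences $v^{i+1}-v^i$ has $n$ elements. Since the position is affine in $v$, we have $v^j\in v^i+\Delta$ exactly when $j=i+1$.

We write $q\leftarrow[S_0]\ S_1\cap S_2\cap S_3$, where $S_j$ is the union of shifted types given by $\mathcal R_j(q)$. A single expression after the bracket is used at indices $1,2,3$. Without a bracket, it is used at all four indices. Superscripts $L,R$ indicate the side.

The types
$$\mathsf O^L\leftarrow[\mathsf B]\ \mathsf Z\cup\mathsf O^R,\qquad \mathsf O^R\leftarrow[\mathsf A]\ \mathsf O^L$$
equal $\{0\}$ at all positive times. Let $t_0$ be odd and let $\mathsf J_0=\mathsf Z$. For $1\le k\le t_0$, put $\mathsf J_k\leftarrow[\mathsf B]\ \mathsf J_{k-1}$ if $k$ is odd, and $\mathsf J_k\leftarrow[\mathsf A]\ \mathsf J_{k-1}$ if $k$ is even. Then $\mathsf J_k$ equals $\{0\}$ at time $k$ and is empty at other times.

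The tape uses right types $\mathsf X_\gamma$ and left types $\mathsf T_{\alpha\beta\gamma}$, indexed by symbols:
$$
\begin{aligned}
\mathsf T_{\alpha\beta\gamma}&\leftarrow[M^R]\ (\mathsf X_\alpha+\Delta)\cap\mathsf X_\beta\cap(\mathsf X_\gamma-\Delta),\\
\mathsf X_\gamma&\leftarrow[M^L]\ I_\gamma\cup\textstyle\bigcup_{\phi(\alpha,\beta,\beta')=\gamma}\mathsf T_{\alpha\beta\beta'},\\
\mathsf F^L&\leftarrow[\mathsf B]\ \mathsf X_f-v^{i_*},\qquad \mathsf F\leftarrow[\mathsf A]\ \mathsf F^L .
\end{aligned}
$$
Here $I_\gamma=\mathsf J_{t_0}+\{v^i: i\le i_0,\ x^0_i=\gamma\}$, and $I_\sqcup$ also includes $\mathsf O^L+\{v^0,v^{N-1}\}$. It remains to choose $t_0$, $i_0$ and the masks $M^L,M^R$.

(a) Take $t_0=1$, $i_0=N-1$, $M^L=\mathsf A+\Omega$ and $M^R=\mathsf B+\Omega$. By induction, $\mathsf X_\gamma$ equals $\{v^i:x^k_i=\gamma\}$ at time $2+2k$. Hence $t^*=2k^*+4$. All ordinary ages equal $1$.

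(b) We generate the masks one digit at a time. Put $\xi_{(i-1)K+k+1}=b^ke_i$ for $1\le i\le n$ and $0\le k<K$. Let $\mathsf M_0^R=\mathsf O^R$, and for $1\le j\le nK$ let
$$\mathsf M_j^L\leftarrow\big(\mathsf M^R_{j-1}+(b-1)\xi_j\big)\cup\big(\mathsf M_j^R-\xi_j\big),\qquad \mathsf M_j^R\leftarrow\mathsf M_j^L .$$
The points of $\mathsf M^L_j$ have the form $\sum_{l\le j}(b-1-c_l)\xi_l$ with $0\le c_l<b$. Indeed, $c_j=b$ would create a negative coordinate. Each such point has a unique derivation from $\mathsf O^R$. Its age is $2j+2\sum c_l$, and it is present at all odd times after that number.

Take $M^L=\mathsf M^L_{nK}$ and $M^R=\mathsf M^R_{nK}$. Both are contained in $\Omega$. For the point $v^i$, the $c_l$ are the base-$b$ digits of $i$, so their sum is at most $i$. Both masks therefore contain $v^i$ from time $2nK+1+2i$ on.

Set $t_0=2nK+9$ and $i_0=3$. To initialize the rest of the tape, add the types
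$$\mathsf S^R\leftarrow[M^L]\ (\mathsf J_{t_0}+\{v^2,v^3\})\cup\mathsf S^L,\qquad \mathsf S^L\leftarrow[M^R]\ \mathsf S^R+\Delta,$$
and include $\mathsf S^L$ in $I_\sqcup$. From time $t_0+2k-1$ on, the masks contain all positions up to $k+3$. Hence, for $k\ge1$, the type $\mathsf S^L$ equals $\{v^{k+2},v^{k+3}\}$ at time $t_0+2k$, with positions beyond $N-1$ omitted.

The types $\mathsf T$ are empty up to time $t_0$. At time $t_0+1+2k$, the following two statements hold:

- if $v^i$ belongs to $\mathsf X_\gamma$, then $x^k_i=\gamma$;
- the converse is true for $i\le\min(k+3,N-1)$.

Both follow by induction on $k$. The first uses that $x_i^k$ is blank for $i\ge k+2$. For the second, at step $k\ge1$ the types $\mathsf T$ supply the interior positions up to $k+1$, the type $\mathsf S^L$ supplies the next two, and $\mathsf O^L$ supplies the ends.

Every nonblank symbol is thus represented, so $t^*=t_0+3+2k^*$. All ages are at most $2nKb+2$. ∎

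### B. Length of the shortest plan

**Theorem 9.** *Let $n\ge2$. There are constants $c_n$, $C_n$ and $c_{n,m}$ such that the following hold for integrators with cubic $\mathcal D$ on the four-cell workspace.*

*(a) For every sufficiently small $\varepsilon>0$, there is such an integrator with $L_\varepsilon<\infty$ and*
$$L_0\ge L_{\rm wait}\ge2^{\,c_n\varepsilon^{-n}} .$$

*(b) For every $m\ge C_n$ and every sufficiently small $\varepsilon>0$, depending on $n$ and $m$, there is one with at most $m$ control values, $L_\varepsilon<\infty$ and*
$$L_0\ge L_{\rm wait}\ge2^{\,c_{n,m}\,\varepsilon^{-n(1-C_n/m)}} .$$

*Proof.* Take a Turing machine that marks position $1$ and then counts forever in binary on positions $2,3,\dots$, least significant bit first. Let $i_*=N-2$, and let $f$ be the head propagating a carry onto a blank. Then $2^{N-4}\le k^*<\infty$.

For (a), Lemma 8(a) and Theorem 7 give a margin of at least $1/(Cb)$, with $C$ depending only on $n$. Choose $b=\lfloor1/(C\varepsilon)\rfloor$. Then $N=b^n$ is of order $\varepsilon^{-n}$.

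For (b), Lemma 8(b) and Theorem 7 give at most $C_nK$ control values and a margin of at least $1/(C_{n,K}b^{K+1})$. Choose $K=\lfloor m/C_n\rfloor$ and $b=\lfloor(C_{n,K}\varepsilon)^{-1/(K+1)}\rfloor$. Then $N=b^{nK}$ is of order $\varepsilon^{-nK/(K+1)}$, and $1/(K+1)\le C_n/m$. ∎

Part (a) matches Theorem 3 up to the constant in the exponent. By the same theorem, a static controller reaches the goal on these instances in at most $4\lceil2/\varepsilon\rceil^n$ steps. Part (b) and Theorem 4 show that restricting to $m$ control values lowers the exponent by $\Theta(1/m)$.

### C. Complexity

An instance lists the cells, $\pi_0$, $\pi_1$, $\mathcal U$ and $\mathcal D$. All coordinates are multiples of $1/Q$, for a given integer $Q$.

**Theorem 10.** *Fix $n\ge2$. For integrators, deciding whether $L_0<\infty$ is PSPACE-complete if $Q$ is given in unary, and EXPSPACE-complete if all data are given in binary. Hardness holds on the four-cell workspace, under the promise that either $L_{1/Q}<\infty$ or $L_{\rm wait}=\infty$. In the binary case it holds with a number of control values bounded in terms of $n$.*

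*Deciding whether some controller drives $\pi_0$ to $\pi_1$ through neighboring cells is in P and EXPTIME, respectively.*

*Proof.* Divide the cells into half-open subcubes of side $1/Q$. The subcubes met by $z+u+\mathcal D$ depend only on $u$ and on the subcube containing $z$. Reachability is therefore a finite game on $|\mathcal P|Q^n$ states, solvable in time polynomial in this number and the input size. Likewise, every valid set with margin zero is a union of subcubes. A plan can be guessed backwards while storing only the current cell and its valid set. Savitch's theorem [14], that nondeterministic space $S\ge\log$ is contained in deterministic space $S^2$, gives both space bounds.

For unary hardness, fix a polynomial-space machine for a PSPACE-complete language that signals acceptance by a symbol $f$ at position $1$. Apply Lemma 8(a) with $b$ polynomial in the input length, and then Theorem 7. The number of types is fixed, so $Q=O(b)$.

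For binary hardness, padding gives an EXPSPACE-complete set of binary integers $i\ge2$ whose membership problem is decidable in space $O(i)$. Fix a machine that starts on a blank tape and treats $i=2,3,\dots$ in turn. With a large enough alphabet, it decides membership of $i$ within positions $1,\dots,i$. If the answer is positive, it briefly enters a special state at position $i$, producing a symbol $f$ that occurs in no other way.

Given $i_*$, apply Lemma 8(b) with $K=1$ and $b=i_*+2$. Then $k^*<\infty$ exactly when $i_*$ belongs to the set. The numbers of types and rules are bounded, and all shifts have $O(\log i_*)$ bits. Theorem 7 completes the reduction. In both cases, it also gives the stated promise. ∎

### D. Final comments

In the instances of Theorem 9 the start and the goal are neighbors, so a breadth-first search in the second layer returns a plan of length one. Every followable plan instead crosses the facet between the two lower cells exponentially many times. Better reachability approximations or finer abstractions cannot shorten it, because the lower bound concerns the exact dynamics.

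These are worst-case results. The control sets are designed for the purpose, and the constants are large. As in [1], cells are observed only at sampling times. The long plans revisit cells, so following them uses the position in the plan. Restricting to static controllers would only remove plans.

## VI. Conclusion

For disturbed integrators with finite control sets in dimension $n\ge2$, fixing the sequence of cells in advance can raise the time needed to reach a neighboring cell from $O(\varepsilon^{-n})$ to $2^{\Theta(\varepsilon^{-n})}$. No sampled system does worse on a fixed workspace, up to the constant in the exponent. A plan revision procedure that succeeds whenever a plan with margin $\varepsilon$ exists must therefore allow plans of this length. The case $n=1$ and the exact exponent for a given number of control values are left open.
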